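# Limits of score-based martingale posteriors for clustering with autoregressive flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based martingale posteriors attach uncertainty to a density estimate, and hence to its clusters, through gradient updates on simulated data. Bariletto and Walker (2026) prove existence and contraction under second-moment conditions on the score, and apply the method to masked autoregressive flows. We study how far such guarantees extend to these flows, for a fixed architecture with exponential scales and unclipped updates. With a bounded smooth activation and no direct input–output connections, the posterior exists from every initialization. Once direct connections are added, resampling diverges almost surely from every initialization, unless the flow is a single layer in dimension two. With ReLU activations, there is an open set of parameters on which the score has no finite moment of any positive order, and the posterior gives this set zero mass at every sample size. For a fixed number of hidden layers, each with units of every degree, independent symmetric atomless weights miss this set with probability exponentially small in the dimension. Finally, in every dimension $p\ge4$ we construct a ReLU flow with two well-separated clusters for which resampling, started at the true parameter, misses the clusters by a fixed amount with probability tending to one.

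## 1 Introduction

A martingale posterior distribution (MPD; Fong et al., 2023) is the law of the limit of an estimator that is repeatedly updated on data simulated from its own current value. The score-based version (Holmes and Walker, 2023; Cui and Walker, 2025) needs only sampling and automatic differentiation, so it can be run on neural density estimators. Bariletto and Walker (2026), henceforth BW, run it on masked autoregressive flows (MAFs; Papamakarios et al., 2017) and cluster each resampled density. They prove that the MPD exists, that it inherits the convergence rate of the baseline estimator, and that sup-norm contraction transfers to level set clusters. Li and Wade (2026) develop a related clustering method with copula updates.

The existence theory rests on moments of the score. Cui and Walker (2025) assume bounded Fisher information, or finite information with normalized steps. Fong and Yiu (2024) use a growth condition on the fourth moment of the natural gradient. Zhumekenov et al. (2026), working with deep networks, assume an integrable envelope for the score. BW allow the second moment to grow quadratically in the parameter. For architectures that their conditions do not reach, they suggest checking stability numerically, and they leave rates for the baseline estimator as the next step towards explicit guarantees.

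We show that for MAFs the resampling can fail by itself, however good the baseline is. All statements below concern unclipped updates in exact arithmetic.

- **ReLU flows.** On an open set of parameters, the score has tails heavier than every power law and the MPD has no mass. This set is typical for symmetric random weights when the dimension is large, or when the flow is deep and wide (Theorems 1 and 2).
- **Bounded smooth activations.** Without direct connections the MPD always exists, although the growth condition of BW fails. With direct connections it never exists, except for one layer in dimension two (Theorem 3).
- **Clusters.** For $p\ge4$ we construct ReLU flows that satisfy all the conditions BW place on the true density. Started at the truth, resampling gives wrong clusters with probability tending to one. In a variant, it turns two clusters into a single Gaussian with probability at least $1/2-o(1)$ (Theorem 4).

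Numerical instability of affine flows is well documented. Behrmann et al. (2021) show that affine blocks are not globally bi-Lipschitz, Andrade (2024) controls the growth of samples by clamping the scales, and Jaini et al. (2020) relate the scales to the tails that a flow can produce. We are not aware of earlier proofs that the MPD of a flow fails to exist or is inconsistent. Three ideas in our arguments are borrowed. Rare large steps cause divergence of explicit schemes in Hutzenthaler et al. (2011). Permanently inactive ReLU units are studied by Lu et al. (2020). Excluding atoms of a martingale limit through its remaining fluctuations is familiar from urn processes (Pemantle, 1990).

Section 2 describes the procedure and the model, and Section 3 states the results. Section 4 relates them to the architectures used by BW, and Section 5 discusses their limitations. All proofs are in the Supplementary Material.

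## 2 Methodology

### 2.1 Density uncertainty

Let $s(y;\theta)=\nabla_\theta\log f_\theta(y)$, and let $\theta_{n,0}$ be a baseline estimate from $n$ observations. Given $\eta_0>0$, predictive resampling is the recursion

$$Y_k\mid Y_{1:k-1}\sim f_{\theta_{n,k-1}},\qquad \theta_{n,k}=\theta_{n,k-1}+\eta_{n,k}\,s(Y_k;\theta_{n,k-1}),\qquad \eta_{n,k}=\frac{\eta_0}{n+k-1}.\tag{1}$$

We write $\mathbb P$ for its law given $\theta_{n,0}$, and $P_\theta,E_\theta$ for probability and expectation under $Y\sim f_\theta$. Since convergence is in question, we define

$$\Pi_n(B):=\mathbb P\big(\theta_{n,\infty}:=\lim_k\theta_{n,k}\text{ exists and lies in }B\big).$$

The MPD *exists* if $\Pi_n$ has total mass one. Theorem 1 of BW guarantees this when $E_\theta s=0$ and $E_\theta\|s\|^2\le C(1+\|\theta\|^2)$ for all $\theta$.

### 2.2 Masked autoregressive flows

Let $p\ge2$. A flow layer maps $u\in\mathbb R^p$ to $x\in\mathbb R^p$ by

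$$x_i=\mu_i(x_{<i})+e^{\alpha_i(x_{<i})}u_i,\qquad i=1,\dots,p.$$

The functions $\mu_i,\alpha_i$ come from a masked network (Germain et al., 2015) with $H\ge1$ hidden layers. Each hidden unit has a *degree* $j\in\{1,\dots,p-1\}$. It reads $x_1,\dots,x_j$ if it is in the first hidden layer, and otherwise the units of degree at most $j$ in the preceding hidden layer. If $h_i(x)$ collects the units of degree below $i$ in the last hidden layer, then

$$\mu_i=d_i+\langle v_i,h_i\rangle,\qquad \alpha_i=b_i+\langle v_i',h_i\rangle .$$

*Direct connections*, an option in Germain et al. (2015), add $\sum_{j<i}P_{ij}x_j$ to $\mu_i$ and $\sum_{j<i}Q_{ij}x_j$ to $\alpha_i$.

A sample from $f_\theta$ is obtained by passing $Z\sim N(0,I_p)$ through $L\ge1$ such layers, reversing the coordinates between consecutive layers. Layers are numbered in this order and indicated by superscripts. The vector $\theta$ contains all weights and biases, and is unconstrained. The activation is either ReLU, with derivative zero at the origin, or *bounded*, by which we mean bounded and continuously differentiable with bounded derivative.

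### 2.3 Clustering uncertainty

The clusters of $f$ at level $c>0$ are the path-connected components of $\mathcal L_c(f)=\{f\ge c\}$. Write $\lambda$ for Lebesgue measure and $C_1,\dots,C_k$ for the clusters of the true density $f_*$. The clustering theory of BW uses the following conditions.

**Assumption 1 (BW).** There are $C_0,t_0,\rho_0>0$ and $\delta_0\in(0,c)$ such that:

- (a) $\lambda(\{|f_*-c|\le t\})\le C_0t$ for all small $t>0$.
- (b) The infimum of $f_*$ along any path joining two distinct clusters is at most $c-\delta_0$.
- (c) For $0<t<t_0$, each core $K_j^t=C_j\cap\{f_*\ge c+t\}$ is nonempty and path-connected.
- (d) The closed $\rho_0$-neighborhoods $N_j$ of the clusters are disjoint, and $f_*\le c-t_0$ outside their union. Each $x\in N_j$ with $f_*(x)>c-t_0$ is joined to $K_j^{t_0/2}$ by a path in $N_j$ along which $f_*$ does not decrease.

Given this assumption and sup-norm contraction, Theorems 4 and 5 of BW show that the level set and its persistent clusters are recovered, with error measured by the volume of the symmetric difference.

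## 3 Theoretical results

### 3.1 Existence of the martingale posterior

We begin by isolating the tail behavior that prevents convergence.

**Definition 1.** A parameter $\theta$ is *explosive* if there are a neighborhood $U$ of $\theta$ and constants $C,r_0$ such that

$$P_{\theta'}\big(\|s(Y;\theta')\|>r\big)\ge\exp\{-C(\log\log r)^2\}\qquad\text{for all }\theta'\in U,\ r\ge r_0.\tag{2}$$

We denote the open set of explosive parameters by $W$.

**Theorem 1.**

*(a) If $\theta\in W$, then $E_\theta\|s\|^q=\infty$ for every $q>0$.*

*(b) For every $n$, $\eta_0$ and $\theta_{n,0}$, we have $\Pi_n(W)=0$. The same holds for any deterministic step sizes that are eventually at least $k^{-\beta}$, for some $\beta>0$.*

*(c) Every $\theta\in W$ has a neighborhood $U$ such that, for each $\epsilon,\eta_0>0$, resampling started in $U$ leaves $U$ within $n^\epsilon$ steps with probability tending to one as $n\to\infty$.*

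If the baseline is explosive, the MPD thus has no mass in a neighborhood of its own starting point, and no polynomial step size schedule changes this. The trace of the Fisher information is infinite there, so preconditioning by the inverse information is not available either.

To see that $W$ is large, define the *slopes*

$$a_i^\pm:=\lim_{t\to\infty}\frac{\alpha^{(1)}_{i+1}(\pm te_i)}{t}\quad(1\le i<p),\qquad a_p^\pm:=\lim_{t\to\infty}\frac{\alpha^{(2)}_{2}(\pm t)}{t}\quad(\text{if }L\ge2).$$

Let $m=p-1$ if $L=1$ and $m=p$ otherwise, and let $M=L(p-1)$.

**Theorem 2.**

*(a) For any flow in Section 2.2, if $\max(a_i^+,a_i^-)>0>\min(a_{i+1}^+,a_{i+1}^-)$ for some $i<m$, then $\theta\in W$.*

*(b) Consider a ReLU flow without direct connections, with at least $w\ge1$ units of each degree in each hidden layer. Fix the biases, and let the weights be independent with symmetric atomless distributions. Then*

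$$\Pr(\theta\notin W)\le\min\left\{(m+1)\kappa^m,\ \ \frac{1+M+\binom M2}{2^{M}}+\frac{6H}{2^{w}}\right\},\tag{3}$$

*where $\kappa=\tfrac12\big(1+\sqrt{1-(1-2^{-w})^{2H}}\big)<1$.*

The mechanism behind part (a) is a nested exponential. A positive slope turns a latent value of size $t$ into a coordinate of size $e^{ct}$. A negative slope then shrinks the next conditional scale to $\exp(-e^{ct})$, and the score of the corresponding mean is the reciprocal of that scale. Such a draw has probability only as small as $e^{-Ct^2}$.

For bounded activations, the question of existence has a complete answer.

**Theorem 3.** *Let the activation be bounded, and let $n\ge1$, $\eta_0>0$ and $\theta_{n,0}$ be arbitrary.*

*(a) Without direct connections, $(\theta_{n,k})_k$ converges almost surely. Moreover, for each compact set $K$ there is $C$, depending only on $K$, $\eta_0$ and the architecture, such that*

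$$\Pi_n\big(\|f_\theta-f_{\theta_{n,0}}\|_\infty>t\big)\le\frac{C}{nt^2}\qquad\text{for all }\theta_{n,0}\in K,\ 0<t\le1.\tag{4}$$

*(b) With direct connections, $(\theta_{n,k})_k$ converges almost surely if $(p,L)=(2,1)$. For every other $(p,L)$, it converges with probability zero.*

Part (a) is not covered by Theorems 1 and 2 of BW. In every MAF the score of $d_1^{(1)}$ has variance $\exp(-2b_1^{(1)})$, which violates quadratic growth. Our proof instead orders the parameters so that the noise in each block is controlled by the preceding blocks alone.

Suppose that the baseline stays in a compact set and converges to $f_*$ at sup-norm rate $\varepsilon_n$. Then (4) gives contraction at any rate $\tilde\varepsilon_n\ge2\varepsilon_n$ with $n\tilde\varepsilon_n^2\to\infty$, which is the input that the clustering theorems of BW require. Part (b) shows that a linear term in the conditioner is enough to remove the MPD altogether.

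### 3.2 Clustering inconsistency

Flows are not identifiable, so leaving a neighborhood of the true parameter need not spoil the clusters. The next example shows that it can do so permanently.

**Example 1.** Take a ReLU flow without direct connections, with $p\ge4$, $L\ge1$ and $H=2$. Suppose that the first hidden layer has at least four units of degree 1 and one of degree 2, and that the second has at least one unit of each of these two degrees. Put

$$\psi(t):=2(t+1)^+-4t^++2(t-1)^++(t-2)^+=2(1-|t|)^++(t-2)^+ .$$

For $\varsigma\in\{-1,1\}$, define $\theta_*$ as follows. In the first flow layer, five units of the first hidden layer compute $(x_1+1)^+$, $x_1^+$, $(x_1-1)^+$, $(x_1-2)^+$ and $x_2^+$. Two units of the second hidden layer, of degrees 1 and 2, compute

$$\chi_1=1+\psi(x_1),\qquad \chi_2=1+x_2^+ .$$

The nonzero outputs are

$$\alpha_2=\chi_1-1,\qquad \mu_3=\varsigma\chi_1+\chi_2,\quad \alpha_3=1-\chi_2,\qquad \mu_4=\chi_2,\quad \alpha_4=\chi_2-1 .$$

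Throughout the flow, every other unit of a first hidden layer has incoming weights 0 and bias 1. Every other unit of a second hidden layer has incoming weights and bias equal to $-1$. All remaining parameters are zero. Set $f_*=f_{\theta_*}$ and $c=(2\pi)^{-p/2}e^{-1}$.

**Theorem 4.** *In Example 1, $f_*$ is bounded and continuous, has two clusters at level $c$, and satisfies Assumption 1. Fix $\eta_0,\nu,\epsilon>0$. The following hold as $n\to\infty$, uniformly over baselines with $\|\theta_{n,0}-\theta_*\|\le n^{-\nu}$.*

*(a) Let $\varsigma=-1$. There is $\delta>0$, depending only on $p$, such that the following event has probability tending to one. For every $N\ge n^\epsilon$, and for $N=\infty$ if the limit exists, every measurable union $S$ of clusters of $f_{\theta_{n,N}}$, taken at any one level, satisfies*

$$\lambda\big(S\triangle\mathcal L_c(f_*)\big)\ge\delta .$$

*(b) Let $\varsigma=1$. With probability at least $1/2-o(1)$, the limit exists and $f_{\theta_{n,N}}$ is a Gaussian density for all $n^\epsilon\le N\le\infty$. In particular, it has at most one cluster at every level.*

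The theorem allows the oracle baseline $\theta_{n,0}=\theta_*$, whose error is zero in every metric. Part (a) allows any level and any filtering of the clusters, so the conclusions of Theorems 4 and 5 of BW both fail.

Density contraction fails too. By Assumption 1(a), for small $t$,

$$\lambda\big(\mathcal L_c(f)\triangle\mathcal L_c(f_*)\big)\le C_0t+\|f-f_*\|_1/t,$$

and the second term can be dropped when $\|f-f_*\|_\infty\le t$. The densities in part (a) therefore stay a fixed distance from $f_*$ in total variation, Hellinger distance and sup norm.

None of this contradicts BW, because their moment conditions fail at $\theta_*$. It shows that no convergence rate for the baseline can replace those conditions.

## 4 Applications

The three flows fitted by BW have two hidden layers of width 128. Their text does not name the activation, and both ReLU and $\tanh$ are standard choices. With $\tanh$ and no direct connections, Theorem 3(a) proves that the unclipped MPD exists in all three cases. With ReLU and degrees spread evenly over the units, (3) gives the following bounds for random weights.

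| Experiment | $p$ | $L$ | $w$ | Bound on $\Pr(\theta\notin W)$ |
|---|---|---|---|---|
| Concentric circles | 2 | 12 | 128 | 0.02 |
| Single-cell RNA | 10 | 16 | 14 | 0.001 |
| MNIST | 24 | 16 | 5 | 0.002 |

The last two ReLU architectures also contain Example 1. For a trained network, the criterion of Theorem 2(a) can be checked with $2m$ evaluations of the conditioners with their biases removed.

In the circles experiment, BW clip the gradients. Clipping is known to bias stochastic gradient methods (Koloskova et al., 2023), and here the bias prevents convergence for either kind of activation.

**Proposition 1.** *Suppose that each coordinate of the score in (1) is clipped to $[-\Gamma,\Gamma]$, with $1\le\Gamma<\infty$. For every flow in Section 2.2 and every $n$, $\eta_0$ and $\theta_{n,0}$, the bias $b_1^{(1)}$ tends to $-\infty$ almost surely.*

At $\Gamma=100$ the drift in this coordinate is about $2\times10^{-23}\eta_0\log N$ after $N$ steps. The proposition therefore concerns the definition of the limit, and says nothing against a clipped run of practical length.

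## 5 Discussion

Whether a MAF has a score-based martingale posterior depends on how its conditioners behave far from the data. Bounded activations give existence at any depth and width. Linear growth of the log-scales can make the score nonintegrable. Resampling draws infinitely often from the model, so it eventually visits the region responsible.

Our results have three main limitations. Theorem 2(b) concerns random weights, and we do not prove that training produces explosive ones. Example 1 is specially constructed, with most units inactive, so it shows that clustering can fail without showing that it typically does. Finally, the statements are asymptotic in $N$ or $n$, and they do not imply that the finite runs reported by BW were affected.

For ReLU flows started in $W$, it remains open whether the chain usually diverges or usually settles outside $W$, as it does on the event in Theorem 4(b).

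# Supplementary Material

## A Proofs

Throughout, $C$ and $\gamma$ denote large and small positive constants that may change from line to line. We generate $Y_k$ by passing i.i.d. vectors $Z_k\sim N(0,I_p)$ through the current flow, and put $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$. The standard martingale results that we use can be found in Hall and Heyde (1980).

### A.1 Preliminaries

Let $u$ and $x$ be the input and output of layer $\ell$. Let $q$ be the density of $u$, and put $g=\nabla\log q(u)$. For a fixed observation $y$, the value $x$ depends only on the parameters of later layers. Hence $\log f_\theta(y)$ depends on the parameters of layer $\ell$ only through $\log q(u)-\sum_i\alpha_i$, where $u_i=(x_i-\mu_i)e^{-\alpha_i}$. The corresponding part of the score is

$$s^{(\ell)}=\sum_{i=1}^p\big(A_i\nabla\mu_i+B_i\nabla\alpha_i\big),\qquad A_i=-g_ie^{-\alpha_i},\quad B_i=-1-u_ig_i,\tag{5}$$

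where the gradients are taken in the parameters at fixed $x$. As a function of the latent vector $z$, it involves only layers $1,\dots,\ell$. In the first layer,

$$A_i=z_ie^{-\alpha_i},\qquad B_i=z_i^2-1.\tag{6}$$

The scores of $v_i$ and $v_i'$ are $A_ih_i$ and $B_ih_i$. Since $1=(x_i-\mu_i)A_i-B_i$, we obtain the pointwise bound

$$\|s\|\ge\frac{\|h_i(x)\|}{1+|x_i-\mu_i|}.\tag{7}$$

Let $\bar\mu_i,\bar\alpha_i$ be the conditioners with all biases removed and, for a bounded activation, with all hidden units removed. They are positively homogeneous in $x$ and jointly continuous in $(x,\theta)$. Uniformly over compact sets of parameters, $\mu_i$ and $\alpha_i$ are Lipschitz in $x$, with bounded spatial derivatives, and differ from $\bar\mu_i$ and $\bar\alpha_i$ by a bounded amount. In particular, $a_i^\pm=\bar\alpha^{(1)}_{i+1}(\pm e_i)$ for $i<p$ and $a_p^\pm=\bar\alpha_2^{(2)}(\pm1)$, and the slopes are continuous in $\theta$.

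To verify (2), it suffices to show that, for all large $t$ and all parameters in a neighborhood,

$$\|s\|\ge\exp(e^{\gamma t})\quad\text{on an event of probability at least }e^{-Ct^2}.\tag{8}$$

Indeed, one then takes $t=\gamma^{-1}\log\log(2r)$.

### A.2 Proof of Theorem 1

Part (a) holds because $r^q\exp\{-C(\log\log r)^2\}\to\infty$.

For (b), let $U$ be an open set on which (2) holds. On the event that the chain converges to a point of $U$, we have, for all large $k$,

$$\mathbb P\big(\|\theta_{n,k}-\theta_{n,k-1}\|>1\mid\mathcal F_{k-1}\big)\ge\exp\{-C(\log\log k^\beta)^2\}\ge 1/k .$$

The schedule in (1) is covered by $\beta=2$. By the conditional Borel–Cantelli lemma, infinitely many steps are longer than one almost surely on this event. The event is therefore null. Countably many such sets $U$ cover $W$.

For (c), take $U$ of diameter at most one, and put

$$N_n:=\big\lceil\exp\{(\log\log n)^3\}\big\rceil=n^{o(1)}.$$

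For $k\le N_n$, a step from $U$ leaves $U$ with conditional probability at least $\exp\{-C(\log\log n)^2\}$. The product of this bound with $N_n$ tends to infinity. ∎

### A.3 Proof of Theorem 2

**Part (a).** Choose signs $\epsilon,\epsilon'$ with $a_i^\epsilon>0>a_{i+1}^{\epsilon'}$, and a compact neighborhood on which both slopes stay away from zero. Consider the event

$$|z_j|\le1\ \ (j<i),\qquad \epsilon z_i\in[t,t+1],\qquad \epsilon'z_{i+1}\in[1,2],$$

with the additional requirement $z_{i+2}\in[1,2]$ if $i+2\le p$. It has probability at least $e^{-Ct^2}$.

On this event, the first layer has $x_{<i}=O(1)$ and $\epsilon x_i\in[\gamma t,Ct]$. Hence $\alpha_{i+1}\ge\gamma t$ and $|\mu_{i+1}|\le Ct$, which gives $\epsilon'x_{i+1}\ge e^{\gamma t}$ for large $t$.

If $i+2\le p$, then

$$\alpha_{i+2}\le-\gamma|x_{i+1}|+Ct .$$

By (6), the score of $d_{i+2}$ is $z_{i+2}e^{-\alpha_{i+2}}$, and (8) follows.

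Otherwise $i=p-1$ and $L\ge2$. The first output of layer 2 is an increasing affine function of $x_p$, so $\alpha_2^{(2)}\le-\gamma|x_p|$. The second input of layer 2 is $x_{p-1}$. In terms of first-layer quantities,

$$g_2=-z_{p-1}e^{-\alpha_{p-1}}+z_pe^{-\alpha_p}\partial_{p-1}\mu_p+(z_p^2-1)\partial_{p-1}\alpha_p .$$

The first term has absolute value at least $\gamma t$. The other two are bounded, since $\alpha_p\ge0$. Thus $|g_2|\ge1$, and the score $-g_2\exp(-\alpha_2^{(2)})$ of $d_2^{(2)}$ gives (8).

**Part (b), first bound.** Without biases, the input $e_i$ leaves all units of degree below $i$ at zero. So for $i<p$, the slope $a_i^+$ depends only on weights along paths from input $i$ through units of degree $i$. The slope $a_p^+$ involves only layer 2. The slopes $a_1^+,\dots,a_m^+$ are therefore independent.

Given a nonzero input, each bias-free unit is active with probability $1/2$, independently of the other units in its layer. Hence $a_i^+$ is positive with probability at least $\beta:=\frac12(1-2^{-w})^H$, and negative with the same probability.

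By part (a), if $\theta\notin W$ then the sequence of signs contains no consecutive pair $(+,-)$. Replacing some signs by zero preserves this property, so we may assume that each sign has probability exactly $\beta$. The probability $\pi_j$ of avoiding the pair in $j$ terms satisfies

$$\pi_0=\pi_1=1,\qquad \pi_j=\pi_{j-1}-\beta^2\pi_{j-2}.$$

The characteristic roots are $\kappa$ and $1-\kappa$. Therefore

$$\pi_m=\sum_{j=0}^m\kappa^j(1-\kappa)^{m-j}\le(m+1)\kappa^m .$$

**Part (b), second bound.** Call the $M$ pairs $(\ell,i)$ with $i\ge2$ *stages*, ordered as in sampling. Fix $\theta$, and take any sequence of triples $(\theta',z,t)$ with $\theta'\to\theta$, $t\to\infty$ and $z/t\to\mathbf 1=(1,\dots,1)$. Run the flow with parameter $\theta'$ on $z$. At stage $(\ell,i)$, let $u,x$ be the input and output of layer $\ell$, and let $\varrho=\|x_{<i}\|$. Consider the following property.

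> (P) The vector $x_{<i}/\varrho$ tends to a limit $\zeta$, we have $\|u\|=O(\varrho)$, and each coordinate of $u$ and $x_{<i}$ tends to $+\infty$ or $-\infty$. These signs and $\zeta$ depend only on the weights of $\theta$ that enter earlier stages.

Property (P) holds at the first stage, with $\varrho\asymp t$. At a stage where it holds,

$$\alpha_i=\varrho\{\bar\alpha_i(\zeta)+o(1)\},\qquad \mu_i=\varrho\{\bar\mu_i(\zeta)+o(1)\}.$$

Call the stage *degenerate* if $\bar\alpha_i(\zeta)\bar\mu_i(\zeta)=0$. Otherwise there are two cases.

- If $\bar\alpha_i(\zeta)>0$, the stage is *expanding*. Then $|x_i|\ge e^{\gamma\varrho}$, and $x_i$ has the sign of $u_i$.
- If $\bar\alpha_i(\zeta)<0$, the stage is *contracting*. Then $|x_i-\mu_i|\le C\varrho e^{-\gamma\varrho}\to0$, and $x_i/\varrho\to\bar\mu_i(\zeta)\ne0$.

In both cases $|x_i|\asymp\|x_{\le i}\|$, and the direction of $x_{\le i}$ converges. If $i=p$, the reversal makes $x_p$ the first input of the next layer, whose first output is then of the order of its entire input. So (P) passes to the next stage, and $\varrho$ decreases by at most a bounded factor.

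Suppose that, before any degenerate stage, there are two expanding stages and a later contracting one. At that contracting stage, $\varrho\ge\exp(e^{\gamma t})$. We also have $\|h_i\|\ge\gamma\varrho$, because $|\alpha_i|\le C(1+\|h_i\|)$. Now (7) gives $\|s\|\ge\exp(e^{\gamma t})$ eventually, for some $\gamma>0$.

This holds along every sequence of the kind above. Hence there is a single $\gamma>0$ for which the bound holds whenever

$$\|\theta'-\theta\|\le\gamma,\qquad t\ge1/\gamma,\qquad \|z/t-\mathbf 1\|\le\gamma .$$

Otherwise, counterexamples for $\gamma=1,\frac12,\frac13,\dots$ would form a sequence contradicting the bound. The last condition has probability at least $e^{-Ct^2}$, so (8) holds and $\theta\in W$.

It remains to bound the probability that this pattern does not occur. The incoming weights of the units of degree $i-1$ in layer $\ell$, and the vectors $v_i,v_i'$, enter no stage before $(\ell,i)$. Given the earlier weights, the bias-free version of $h_i(\zeta)$ is therefore nonzero with probability at least $1-H2^{-w}$. When it is nonzero, the stage is almost surely nondegenerate, and it is expanding with probability $1/2$.

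From the first degenerate stage onward, and beyond stage $M$, use auxiliary fair coins. This yields an i.i.d. sequence of fair signs. The time $T$ at which it completes the subsequence $(+,+,-)$ is a sum of three independent geometric variables of mean 2. Thus

$$\Pr(T>M)=\Big(1+M+\tbinom M2\Big)2^{-M}.$$

A degenerate stage occurs by time $T\wedge M$ with probability at most

$$H2^{-w}\sum_{j\ge1}\Pr(T\ge j)=6H2^{-w}.$$

Adding these two probabilities proves the second bound. ∎

### A.4 Proof of Theorem 3

**Part (a).** The functions $\mu_i,\alpha_i$ are bounded in $x$, with bounds depending only on their output weights and biases. The Jacobian of an inverse layer has entries

$$e^{-\alpha_i}(\delta_{ij}-\partial_j\mu_i)-u_i\partial_j\alpha_i=O(1+\|u\|).$$

By induction, the quantities in (5) for layer $\ell$ satisfy

$$\|u\|+\|g\|\le C(1+\|z\|)^\ell,\tag{9}$$

where $C$ is a locally bounded function of the parameters of layers before $\ell$. Similar polynomial bounds are derived by Bharti et al. (2026) for a different purpose.

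Locally uniformly in $\theta$, we therefore have

$$\|s\|\le C(1+\|z\|)^C,\qquad f_\theta(y)\le Ce^{-\|z\|^2/2},\qquad \|y\|\le C(1+\|z\|).$$

It follows that $\|\nabla_\theta f_\theta(y)\|\le Ce^{-\gamma\|y\|^2}$. Differentiation under the integral gives $E_\theta s=0$. The same bound shows that $\theta\mapsto f_\theta$ is locally Lipschitz in sup norm.

Now order the parameters by flow layer. Within a flow layer, take first the block $(b_i,v_i')_i$, then $(d_i,v_i)_i$, and then the hidden layers from last to first. We claim that the score of each block is at most $C(1+\|z\|)^{C'}$, where $C'$ depends only on $L$ and $C$ is a locally bounded function of the *preceding* blocks only.

- For $(b_i,v_i')$ the score is $B_i(1,h_i)$. The claim follows from (9) and boundedness of the activation.
- For $(d_i,v_i)$ the score is $A_i(1,h_i)$. The additional factor $e^{-\alpha_i}$ is controlled by the first block.
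- For a hidden layer, backpropagation multiplies $A_i$ and $B_i$ by later weights of the network, by bounded derivatives, and by the input to that hidden layer. This input is either bounded or equal to $x$, and $\|x\|\le C(1+\|u\|)$ with $C$ controlled by the two output blocks.

Suppose that the blocks preceding a given block converge almost surely. Stop the chain when their norm first exceeds $r$. Since $\sum_k\eta_{n,k}^2<\infty$, the stopped block is an $L^2$-bounded martingale and so converges. Almost surely, stopping never occurs for some integer $r$. Hence the block itself converges almost surely, and induction proves the first assertion.

For (4), we localize as in the proof of Theorem 3 of BW. Stop the chain on leaving the unit ball around $\theta_{n,0}$. The stopped martingale has total variance at most $C\sum_k\eta_{n,k}^2\le C/n$. Doob's inequality gives

$$\mathbb P\big(\sup_k\|\theta_{n,k}-\theta_{n,0}\|>t\big)\le C/(nt^2),\qquad 0<t\le1.$$

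The local Lipschitz property now yields (4).

**Part (b).** If $(p,L)=(2,1)$, use the block order $b_1$, then $d_1$, then $(b_2,v_2',Q_{21})$, then $(d_2,v_2,P_{21})$, and then the hidden layers from last to first. By (6), each block has a centered score bounded by $Ce^{C\|z\|}$, with $C$ controlled by the preceding blocks. The argument of part (a) applies.

For the other cases we need a lemma.

**Lemma 1.** *Let $a$ be a coordinate of $\theta$ whose score $s_a$ has mean zero for all $\theta$. Suppose that, on every ball, $E_\theta s_a^2$ is bounded away from zero and $E_\theta s_a^4$ is bounded. Then $\Pi_n(a=0)=0$.*

*Proof.* Fix a ball $K$. Let $\xi_k=s_a(Y_k;\theta_{n,k-1})$ if $\theta_{n,k-1}\in K$, and let $\xi_k$ be the first coordinate of $Z_k$ otherwise. With $a_0$ the initial value of $a$, the martingale $a_k'=a_0+\sum_{j\le k}\eta_{n,j}\xi_j$ converges in $L^2$.

Put $D=a_\infty'-a_k'$ and $V_k=\sum_{j>k}\eta_{n,j}^2$. Conditionally on $\mathcal F_k$, we have $\mathbb ED=0$ and $\mathbb ED^2\ge\gamma V_k$. Burkholder's inequality gives $\mathbb ED^4\le CV_k^2$. By Cauchy–Schwarz, for any $\mathcal F_k$-measurable $x$,

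$$\mathbb P(D\ne x\mid\mathcal F_k)\ge\frac{(\gamma V_k+x^2)^2}{8(CV_k^2+x^4)}\ge\gamma'>0,$$

where $\gamma'$ does not depend on $k$ or $x$. Thus $\mathbb P(a_\infty'=0\mid\mathcal F_k)\le1-\gamma'$ for all $k$. Lévy's zero–one law gives $\mathbb P(a'_\infty=0)=0$.

A convergent path stays in a ball of some integer radius centered at the origin. For that ball, $a_k'$ equals the coordinate $a$ of $\theta_{n,k}$ for all $k$. A countable union completes the proof. ∎

If $p\ge3$, we apply the lemma to $Q_{21}^{(1)}$ and $Q_{32}^{(1)}$. Their scores are $x_1(z_2^2-1)$ and $x_2(z_3^2-1)$, which are centered and not almost surely zero.

If $p=2$ and $L\ge2$, we apply it to $Q_{21}^{(1)}$ and $Q_{21}^{(2)}$. Let $x$ be the output of the first layer and $q_1$ its density. By (5), the score of $Q_{21}^{(2)}$ is

$$-\big(d_1^{(2)}+e^{b_1^{(2)}}x_2\big)\,\frac{\partial_1\{x_1q_1(x)\}}{q_1(x)} .$$

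For fixed $x_2$, the function $x_1q_1(x)$ is nonconstant in $x_1$. It also vanishes as $|x_1|\to\infty$, because $q_1(x)\le Ce^{-\gamma x_1^2+C|x_1|}$. So this score is not almost surely zero, and Fubini's theorem shows that it is centered.

All these scores are continuous in $(\theta,z)$ and bounded by $Ce^{C\|z\|}$, locally uniformly in $\theta$. This justifies the use of Fubini's theorem. It also makes their second and fourth moments continuous in $\theta$, so Lemma 1 applies.

Consequently, almost surely on the event of convergence, both chosen coordinates of the limit are nonzero. The slopes $a_1^\pm$ and $a_2^\pm$ are plus and minus these two coordinates. By Theorem 2(a), the limit lies in $W$. By Theorem 1(b), the event of convergence is null. ∎

### A.5 Proof of Theorem 4

Call a unit of a second hidden layer *dead* if its bias and all its incoming weights are negative. Its pre-activation is then always negative, so it outputs zero and its incoming parameters receive no gradient. A dead unit therefore stays dead forever, including in the limit.

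For large $n$, all units of the second hidden layers except $\chi_1,\chi_2$ are dead at $\theta_{n,0}$. Layers $2,\dots,L$ thus act at all times by coordinatewise affine maps and reversals. If $L$ is even, we label the final coordinates in reverse order, so that the reversals can be ignored.

**Step 1: the true density.** At $\theta_*$ the flow is a homeomorphism $T_*$ with $x_1=z_1$ and $x_2=e^{\psi(z_1)}z_2$. Since $\alpha_3+\alpha_4=0$, its Jacobian determinant is $e^{\psi(z_1)}$. Hence

$$f_*(T_*z)=(2\pi)^{-p/2}e^{-\Phi(z)},\qquad \Phi(z)=V(z_1)+\tfrac12\sum_{i\ge2}z_i^2,\qquad V(t)=\tfrac12t^2+\psi(t).$$

In particular, $f_*$ is bounded and continuous. The function $V$ is convex on each half-line, with minima $V(\pm1)=1/2$, and $V(0)=2$. For $1/2<r<2$, the set $\{\Phi\le r\}$ is therefore the union of two disjoint compact convex sets $K_\pm(r)$ containing $\pm e_1$. The clusters at level $c$ are $T_*K_\pm(1)$, and Assumption 1(c) holds for small $t_0$.

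The volume of $T_*\{\Phi\le r\}$ is a constant multiple of

$$\int e^{\psi(t)}\big((r-V(t))^+\big)^{(p-1)/2}\,dt .$$

This is locally Lipschitz in $r$, which gives (a). Every path between the clusters meets $\{z_1=0\}$, where $\Phi\ge2$, which gives (b).

For (d), choose $\rho_0$ so that the neighborhoods $N_\pm$ of the two compact clusters are disjoint. For $r>1$ close to 1, we have $T_*K_\pm(r)\subset N_\pm$. By convexity, $\Phi$ does not increase along the segment from a point of $K_\pm(r)$ to $\pm e_1$. Taking $t_0$ small gives (d).

**Step 2: the first large draw.** Let $N_n$ be as in Section A.2, and put

$$r_n=(\log\log n)^2,\qquad \omega_n=\sqrt{\log n},\qquad \xi(z)=e^{\psi(z_1)}z_2^+ .$$

At $\theta_*$ we have $\alpha_3=-\xi(z)$, and $\alpha_i\ge0$ for $i\ne3$. Let $\tau$ be the first $k$ with $\xi(Z_k)>\log n-\omega_n$, and let $\pi_n$ be the probability of this inequality for a single draw.

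The inequality holds when $z_1\ge2+\log\log n$ and $z_2\ge1$. So $\pi_n\ge\exp\{-(\log\log n)^2\}$ for large $n$, and $N_n\pi_n\to\infty$. Moreover, $\Pr(\|Z\|>r_n)\le e^{-r_n^2/4}$, which is both $o(\pi_n)$ and $o(1/N_n)$.

We next show that $\xi(Z_\tau)$ overshoots its threshold. Since $\psi\le2$ on $(-\infty,2]$, the set

$$E_n=\{z:\ \xi(z)>\log n-\omega_n,\ 2\le z_1\le r_n\}$$

has probability $(1-o(1))\pi_n$. Translate it in the first coordinate by

$$\iota_n=\log\frac{\log n+\omega_n}{\log n-\omega_n}=O(1/\omega_n).$$

This multiplies $\xi$ by $e^{\iota_n}$, so the image lies in $\{\xi>\log n+\omega_n\}$. On $E_n$, the translation multiplies the Gaussian density by at least $\exp(-\iota_nr_n-\iota_n^2/2)$, which tends to one. Thus

$$\Pr\big(\xi(Z)>\log n+\omega_n\big)=(1-o(1))\pi_n .$$

The third coordinate $Z_{\tau,3}$ is standard normal, because $\tau$ depends only on the first two coordinates of the draws. With probability tending to one, we therefore have

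$$\tau\le N_n,\qquad \max_{k\le N_n}\|Z_k\|\le r_n,\qquad \xi(Z_\tau)>\log n+\omega_n,\qquad |Z_{\tau,3}|\ge e^{-\omega_n/2}.\tag{10}$$

This event does not involve the baseline. We work on it from now on.

**Step 3: before time $\tau$.** Let $\phi$ denote the parameters of the first flow layer. By (5) and (6), their update depends only on $\phi$ and $Z_k$. Put $\rho_n=e^{-\omega_n/2}$, and suppose that $\|\phi-\phi_*\|\le\rho_n$ and $\|z\|\le r_n$.

Direct substitution shows that $x_1$, $\mu_2$ and $\alpha_2$ differ from their values under $\phi_*$ by $O(\rho_nr_n)$. Hence $x_2$ differs by $O(\rho_ne^{2r_n})$, and $|x_1|+|x_2|=O(e^{2r_n})$. The units that are not dead in the second hidden layer depend only on $x_1,x_2$. So these units, their inputs, and all $\mu_i,\alpha_i$ differ from their values under $\phi_*$ by $O(\rho_ne^{2r_n})=o(1)$. By (5) and (6),

$$\|s^{(1)}\|\le Ce^{3r_n}e^{\xi(z)} .$$

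For $k<\tau$, a step from this region thus has length at most $Ce^{3r_n-\omega_n}$. Since

$$n^{-\nu}+CN_ne^{3r_n-\omega_n}=o(\rho_n),$$

induction shows that $\|\phi_k-\phi_*\|\le\rho_n$ for all $k<\tau$.

**Step 4: the step at time $\tau$.** By (10), $e^{\psi(Z_{\tau,1})}\ge(\log n)/r_n$. Hence $x_1$ and $x_2$ both tend to $+\infty$ at this step. Every unit feeding $\chi_1$ or $\chi_2$ has value at least $1/2$, and both $\chi_1$ and $\chi_2$ are active.

Put $G=\eta_{n,\tau}A_3$. It has the sign of $Z_{\tau,3}$, and

$$|G|\ge\frac{\eta_0}{2n}\,e^{-\omega_n/2}\,e^{\log n+\omega_n-1}\to\infty .$$

All the other coefficients $A_i,B_i$ are $O(r_n^2)$. By (5), the biases of $\chi_1$ and $\chi_2$ change by

$$\Delta_1=G(\varsigma+o(1))+o(1),\qquad \Delta_2=G(1+o(1))+o(1).$$

Each incoming weight of $\chi_j$ changes by $\Delta_j$ times the value of the corresponding input. Before the step, all these parameters were $O(1)$. Hence, for large $n$, the unit $\chi_j$ dies whenever $\Delta_j<0$.

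If $\varsigma=1$ and $Z_{\tau,3}<0$, both units die. This has probability $1/2-o(1)$. From then on all conditioners are constant in $x$, so every later density is Gaussian. Only the output biases move, and they follow the recursion of a flow with activation identically zero. They converge almost surely by Theorem 3(a). Since $\tau\le N_n\le n^\epsilon$ for large $n$, part (b) follows.

If $\varsigma=-1$, then $\Delta_1$ and $\Delta_2$ have opposite signs. One of the two units therefore dies, whatever the sign of $Z_{\tau,3}$.

**Step 5: one unit cannot reproduce the clusters.** For $S\subset\mathbb R^p$ and $y\in\mathbb R^2$, let $S_y\subset\mathbb R^{p-2}$ be the slice of $S$ at first two coordinates $y$. Let $\mathcal S$ be the class of measurable sets $S$ with the following property. Each $S_y$ is symmetric about some point $\mathbf m(y)=(m_3(y),\dots,m_p(y))$, and all the pairs $(m_3(y),m_4(y))$ lie on one line in $\mathbb R^2$.

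Suppose that at most one of $\chi_1,\chi_2$ is not dead. Given the first two coordinates, the remaining ones are Gaussian, with means that are affine functions of a single unit. Each slice of a level set is then empty or a solid ellipsoid centered at this conditional mean. Such a slice is path-connected, so a union of clusters contains either all of it or none of it. Every measurable union of clusters therefore belongs to $\mathcal S$.

With $S^*=\mathcal L_c(f_*)$, it remains to show that

$$\delta:=\inf_{S\in\mathcal S}\lambda(S\triangle S^*)>0 .$$

On the rectangle $O=(0.9,1)\times(0,0.1)$, each slice $S_y^*$ is an ellipsoid with nonempty interior. Its center $\mathbf m^*(y)$ satisfies

$$\big(m_3^*(y),m_4^*(y)\big)=\big(\varsigma(3-2y_1)+1+y_2,\ 1+y_2\big),$$

which is an invertible affine function of $y$.

Suppose that $\delta=0$. By Fubini's theorem, there are sets $S^j\in\mathcal S$ with $\lambda(S_y^j\triangle S_y^*)\to0$ for almost every $y\in O$. Let $\mathbf m^j(y)$ be their centers of symmetry. Reflecting about $\mathbf m^j(y)$ gives

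$$\lambda\Big(S_y^*\triangle\big(S_y^*+2\{\mathbf m^j(y)-\mathbf m^*(y)\}\big)\Big)\le2\lambda(S_y^j\triangle S_y^*)\to0 .$$

This forces $\mathbf m^j(y)\to\mathbf m^*(y)$ for almost every $y\in O$.

Choose three noncollinear points $y$ at which this convergence holds. For each $j$, the three pairs $(m_3^j,m_4^j)$ are collinear, whereas their limits are not. This contradiction shows that $\delta>0$ and proves part (a). ∎

### A.6 Proof of Proposition 1

By (6), the clipped score of $b_1^{(1)}$ at step $k$ is $\min(Z_{k,1}^2-1,\Gamma)$, whatever the current parameter is. These variables are i.i.d. and bounded, with mean $-\mathbb E(Z_{1,1}^2-1-\Gamma)^+<0$. Their centered sum with weights $\eta_{n,k}$ converges almost surely, because $\sum_k\eta_{n,k}^2<\infty$. The sum of the weighted means tends to $-\infty$, because $\sum_k\eta_{n,k}=\infty$. ∎
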